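\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A max-norm bound for the $L^2$ spline projector that is linear in the degree, with an application to Braess--Sarazin relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stiffness-based Braess--Sarazin relaxation for elliptic control problems replaces the inverse of the mass matrix by a local stencil. Fourier analysis justifies this for bilinear elements on uniform grids. We ask how local and how stable the inversion of the mass matrix is for univariate splines of any order $k$ with arbitrary knots. Our main result is that the $L^2$ projector $P$ onto such a space satisfies $\|P\|_{L^\infty\to L^\infty}\le 82k$. Shadrin proved that the supremum of this norm over all knots is finite and at least $2k-1$, so its order of growth is exactly $k$. His conjecture that it equals $2k-1$ remains open. The proof gives the sharp inequality $\int|x-y|G(x,y)^2\,dy\le k/2$ for the kernel $G$ of $P$. We also show that $P$ decays exponentially in $L^2$ on a scale of $k^2$ knots. Consequently, on every tensor-product grid of a box in a fixed dimension, Braess--Sarazin relaxation with a stencil of radius $O(k^3)$ and exact Schur complement solves has spectral radius at most $1/3$ for all regularization parameters.
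\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\mathbb R^d$ be a box. Given a target $\hat u$ and a parameter $\beta>0$, the distributed control problem \cite{RDW} asks for a state $u$ and a control $f$ that minimize
\begin{equation}\label{eq:control}
\frac12\|u-\hat u\|^2_{L^2(\Omega)}+\beta\|f\|^2_{L^2(\Omega)}
\quad\text{subject to}\quad -\Delta u=f\ \text{in }\Omega,\quad u=0\ \text{on }\partial\Omega .
\end{equation}
For bilinear elements on a uniform grid, He \cite{He} replaced the inverse of the mass matrix in Braess--Sarazin relaxation (BSR) \cite{BS} by the five-point Laplacian, and obtained the smoothing factor $1/3$ by local Fourier analysis. A finite difference counterpart is studied in \cite{HeLiu}, and other sparse approximations of inverse mass matrices in \cite{KSW}.

Such methods rely on the inversion of the mass matrix being an essentially local operation. Fourier analysis cannot quantify this on nonuniform grids, and for splines of high degree standard local relaxations deteriorate even on uniform ones \cite{PRG}. The basis-independent form of the question concerns the $L^2$ projector $P$, which the inverse mass matrix represents. Its max-norm is the total weight that one value of $Pf$ can give to the data. Let
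\[
\Lambda_k=\sup\|P\|_{L^\infty\to L^\infty},
\]
where the supremum runs over all spaces of splines of order $k$ (degree $k-1$) on an interval.

The size of $\Lambda_k$ is a classical problem. Ciesielski \cite{Cie} proved $\Lambda_2\le3$. De Boor \cite{dB73} conjectured that $\Lambda_k$ is finite for every $k$. Bounds under mesh restrictions were given in \cite{DDW,Demko}, and the conjecture was proved by Shadrin \cite{Shadrin}. A shorter proof is due to von Golitschek \cite{Gol}; for decay estimates and extensions see \cite{PS,Pas,KP}. Shadrin also proved $\Lambda_k\ge2k-1$ and conjectured that equality holds. Foucart \cite{Foucart} found the order $\sqrt k$ for the subclasses of $C^0$ and $C^1$ splines. For general knots, the standard route bounds the inverse of a scaled B-spline Gram matrix. The norm of that inverse grows exponentially in $k$ already for uniform knots. To our knowledge, no polynomial upper bound for $\Lambda_k$ has been published. This contrasts with $L^2$ approximation estimates, where constants independent of the degree and the knots are known \cite{SMS}.

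In this work, we prove the upper bound in
\begin{equation}\label{eq:main}
2k-1\le\Lambda_k\le82k .
\end{equation}
This settles the order of growth in Shadrin's conjecture, though not the exact constant. The proof is self-contained and does not estimate the Gram matrix. It has three steps. First, the kernel $G(x,\cdot)$ of $P$ is a convex combination of normalized splines with the largest possible number of sign changes. Second, each of these satisfies an exact moment identity, which gives
\[
\int|x-y|\,G(x,y)^2\,dy\le\frac k2 .
\]
Third, this moment is effectively spread over only $O(k)$ dyadic scales. We then return to \eqref{eq:control}. On arbitrary tensor-product grids we obtain a max-norm estimate for the discrete state in the limit $\beta\to0$, and a stencil of radius polynomial in $k$ for which exact BSR has spectral radius at most $1/3$.

Section~\ref{sec:disc} describes the discretization and the relaxation. Section~\ref{sec:analysis} proves the upper bound in \eqref{eq:main}. Section~\ref{sec:appl} contains the decay estimate and the applications, and Section~\ref{sec:concl} concludes.

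\section{Discretization and relaxation}\label{sec:disc}

Since $\Lambda_1=1$, we assume $k\ge2$. Let $a<t_1\le\dots\le t_n<b$ be knots of multiplicity at most $k$. Let $S$ be the corresponding space of splines of order $k$ on $[a,b]$, so that a knot of multiplicity $m$ imposes $C^{k-1-m}$ continuity. Its dimension is $N=n+k$. If $\phi_1,\dots,\phi_N$ is a B-spline basis with mass matrix $M$, then the $L^2$ projector onto $S$ is
\[
Pf(x)=\int_a^bG(x,y)f(y)\,dy,\qquad
G(x,y)=\sum_{i,j}(M^{-1})_{ij}\phi_i(x)\phi_j(y).
\]
Its max-norm is
\begin{equation}\label{eq:lebesgue}
\|P\|_{L^\infty\to L^\infty}=\operatorname*{ess\,sup}_x\int_a^b|G(x,y)|\,dy .
\end{equation}
We write $S_0=\{s\in S:s(a)=s(b)=0\}$ and denote its projector by $P_0$.

To discretize \eqref{eq:control}, we use for both state and control a tensor product $V_h$ of $d$ spaces of the type $S_0$. The knots are arbitrary, with multiplicities at most $k-1$. The case $k=d=2$ gives bilinear elements. With the mass matrix $M_h$ and the stiffness matrix $K_h$ of $V_h$, the optimality system has the matrix
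\[
\mathcal L=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad
A=\begin{pmatrix}2\beta M_h&0\\0&M_h\end{pmatrix},\qquad
B=\begin{pmatrix}-M_h&K_h\end{pmatrix}.
\]
Given a symmetric positive definite approximation $W_h$ of $M_h^{-1}$, undamped exact BSR has the error propagation matrix
\begin{equation}\label{eq:BSR}
\mathcal S=I-\mathcal K^{-1}\mathcal L,\qquad
\mathcal K=\begin{pmatrix}C&B^T\\B&0\end{pmatrix},\qquad
C^{-1}=\begin{pmatrix}\frac1{2\beta}W_h&0\\0&W_h\end{pmatrix}.
\end{equation}
Each step solves one system with the Schur complement $BC^{-1}B^T$. In \cite{He}, $W_h$ is the five-point Laplacian and the step is damped.

Two limiting arguments reduce our estimates to the space $S$ with simple knots.

\begin{remark}[Multiple knots]\label{rem:multiple}
Let simple knots tend to the given ones. The B-splines converge boundedly, and pointwise away from the interior knots. Hence the mass matrices and their inverses converge, and the kernels converge in the same sense as the B-splines.
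\end{remark}

\begin{remark}[Boundary conditions]\label{rem:dirichlet}
Enlarge the interval to $[a-R,b+R]$, place knots of multiplicity $k-1$ at $a$ and $b$, and extend $f$ by zero. The restriction to $[a,b]$ of the projection of $f$ minimizes
\[
\|f-s\|_{L^2(a,b)}^2+\gamma R\,\big(s(a)^2+s(b)^2\big)
\]
over $s\in S$. Here $\gamma>0$ is the minimum of $\int_0^1q^2$ over polynomials $q$ of degree less than $k$ with $q(0)=1$. Since $S$ is finite-dimensional, this restriction converges uniformly to $P_0f$ as $R\to\infty$.
\end{remark}

\section{Max-norm analysis}\label{sec:analysis}

In the definitions and lemmas of this section the knots are simple. We use the classical description of $S^\perp$ by functions that vanish at the knots, which also underlies the null-splines of \cite{Shadrin}.

\begin{definition}
A function $\sigma\in H^k(a,b)$ is \emph{admissible} if $\sigma(t_i)=0$ for all $i$, and $\sigma^{(j)}(a)=\sigma^{(j)}(b)=0$ for $0\le j<k$.
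\end{definition}

The space $S$ is spanned by the polynomials of degree less than $k$ and the functions $(t_i-\cdot)_+^{k-1}$. Taylor's formula at $a$ therefore gives
\begin{equation}\label{eq:perp}
S^\perp=\{\sigma^{(k)}:\ \sigma\text{ is admissible}\}.
\end{equation}
Multiplication by a smooth function preserves admissibility. We will repeatedly use the formula $(x\sigma)^{(k)}=x\sigma^{(k)}+k\sigma^{(k-1)}$.

\subsection{Splines with the maximal number of sign changes}

The next lemma extends the log-concavity of B-splines \cite{CS}. Its proof uses Laguerre's polar derivative.

\begin{lemma}\label{lem:lobe}
A spline $s\in S$ has at most $N-1$ sign changes. Suppose that it has exactly $N-1$ and vanishes on no interval. Then, on every interval $[p,q]\subset[a,b]$ on which $s$ does not change sign,
\begin{equation}\label{eq:lobe}
\Big(\int_p^q|s|\Big)^2\le4\int_p^q(x-p)\,s^2 .
\end{equation}
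\end{lemma}

\begin{proof}
A nonzero compactly supported spline on $\mathbb R$ of order $r$ with $m$ simple knots has at most $m-r-1$ sign changes. Indeed, each differentiation adds at least one sign change, and the derivative of order $r-1$ has at most $m-2$.

Add $k$ simple knots at each end, with $a$ and $b$ as the innermost ones. The B-spline expansion on these $N+k$ knots extends $s$ to a compactly supported spline, still called $s$. This gives the first claim.

Suppose now that $s$ has $N-1$ sign changes in $(a,b)$. These points and the two outermost knots bound $N$ intervals, which we call lobes. On each lobe, $s$ has one sign, is not identically zero, and vanishes at both ends. For $c\in\mathbb R$ put
\[
f_c=(x-c)s'-(k-1)s,\qquad R_c=\frac{s}{|x-c|^{k-1}},\qquad\text{so that}\qquad
R_c'=\frac{\operatorname{sign}(x-c)}{|x-c|^k}\,f_c .
\]
The leading coefficients in $f_c$ cancel. Thus $f_c$ is a compactly supported spline of order $k-1$ on the same knots, and it has at most $N$ sign changes. It has at least one inside every lobe that does not contain $c$.

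We claim that $\varphi=|s|^{1/(k-1)}$ is concave on $I\cap[a,b]$ for each lobe $I$. Otherwise there are $x_1<x_2<x_3$ in this interval such that $\varphi(x_2)$ lies strictly below the chord over $[x_1,x_3]$. By continuity we may assume $\varphi(x_1),\varphi(x_3)>0$. Lower and tilt the chord slightly. We obtain a nonconstant affine function that is positive on $[x_1,x_3]$, lies below $\varphi$ at $x_1$ and $x_3$, lies above it at $x_2$, and whose zero $c$ is not an end of a lobe. Then
\[
|R_c(x_2)|<\min\{|R_c(x_1)|,|R_c(x_3)|\}.
\]
If $c\notin I$, then $f_c$ has at least three sign changes in $I$ and at least $N-2$ in the other lobes. If $c\in I$, then $|R_c|$ falls, rises and falls again to zero as we move away from $c$ through the points $x_i$. So $f_c$ has at least two sign changes in $I$ and at least $N-1$ in the other lobes. Both cases give $N+1$ sign changes, a contradiction.

Hence $|s|$ is positive and log-concave on $(p,q)$. Let $g=|s|\one_{[p,q]}$, $T(x)=\int_x^qg$ and $m=T(p)$. The function $T(x)/g(x)=\int_0^\infty g(x+r)/g(x)\,dr$ is nonincreasing on $(p,q)$. Therefore
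\[
(x-p)\frac{g(x)}{T(x)}\ge\int_p^x\frac gT=\ln\frac m{T(x)} .
\]
Multiplying by $gT$ and integrating gives $\int_p^q(x-p)g^2\ge\int_0^mT\ln(m/T)\,dT=m^2/4$.
\end{proof}

\subsection{A convex decomposition of the kernel}

Fix a point of $(a,b)$ and translate it to the origin. Let $\chi=\one_{[a,0)}$.

\begin{definition}
A nonzero $s\in S$ is a \emph{concentration spline} if $(\chi-\lambda)s\perp S$ for some $\lambda\in(0,1)$.
\end{definition}

These are eigenfunctions of $P\chi P$. They are spline analogues of the prolate functions of Slepian and Pollak \cite{SP}.

Suppose that a concentration spline $s$ vanishes on a knot interval $[p,q]$. Its parts $s_-$ and $s_+$ to the left and right of this interval both belong to $S$. If $q\ge0$, testing with $s_+$ gives $s_+=0$. If $p\le0$, testing with $s_-$ gives $s_-=0$. So the support of $s$ is an interval with $0$ in its interior, and $s$ has finitely many zeros there. Moreover, $s$ is a concentration spline for the restriction of $S$ to its support. Whenever we study a single concentration spline, we replace $[a,b]$ by its support and adjust $n$ and $N$.

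\begin{lemma}\label{lem:conc}
A concentration spline $s$ has the following properties.
\begin{enumerate}
\item[(i)] It has $N-1$ sign changes, so \eqref{eq:lobe} applies.
\item[(ii)] It changes sign at most once on any subinterval of $(0,b)$ on which $U(x)=-\int_x^bs$ has no zero.
\item[(iii)] We have $\int_a^b s\ne0$ and $s(0)\int_a^b s\ge0$.
\item[(iv)] With $F_-=\int_a^0|x|s^2$ and $F_+=\int_0^bxs^2$,
\begin{equation}\label{eq:moment}
\frac{F_-}\lambda+\frac{F_+}{1-\lambda}=\frac k2\Big(\int_a^bs\Big)^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:perp}, $g=(\chi-\lambda)s$ equals $\sigma^{(k)}$ for an admissible $\sigma$. Put $V=\sigma^{(k-1)}$. By Rolle's theorem, $\sigma^{(j)}$ has at least $n+j$ distinct zeros in $(a,b)$ for $j\le k-1$. So $V$ has at least $N-1$ interior zeros. It also vanishes at $a$ and $b$, and it has only finitely many zeros. Thus $\{V\ne0\}$ has at least $N$ components, and $g=V'$ changes sign in each of them.

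On the other hand, $g$ can change sign only at $0$ and at the sign changes of $s$. These are at most $N$ points. Hence $s$ has $N-1$ sign changes, each component contains exactly one sign change of $g$, and $0$ is one of these points. This proves (i). It also proves (ii), because $V=-\lambda U$ on $(0,b)$.

It follows as well that $|V|$ attains its maximum over a component at $0$. So $V(0)\ne0$, and $g$ has the sign of $V(0)$ just to the left of $0$. Since $s$ is continuous, $s(0)V(0)\ge0$. From $\int g=0$ we get $\int_a^0s=\lambda\int_a^b s$, and therefore
\[
V(0)=\lambda(1-\lambda)\int_a^bs .
\]
This proves (iii).

Finally, $x\sigma$ is admissible, so $\int s\,(xg+kV)=0$. We have $\int xsg=-(1-\lambda)F_--\lambda F_+$. Also, $s=V'/(1-\lambda)$ on $(a,0)$ and $s=-V'/\lambda$ on $(0,b)$, which gives
\[
\int_a^b sV=\frac{V(0)^2}{2\lambda(1-\lambda)}=\frac{\lambda(1-\lambda)}2\Big(\int_a^bs\Big)^2 .
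\]
Division by $\lambda(1-\lambda)$ yields \eqref{eq:moment}.
\end{proof}

\begin{lemma}\label{lem:convex}
The function $G(0,\cdot)$ is a convex combination of concentration splines with integral one.
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_N$ be an orthonormal eigenbasis of $P\chi P$ on $S$. The eigenvalues lie in $[0,1]$. An eigenfunction with eigenvalue $0$ or $1$ vanishes on one side of the origin, and hence at the origin. Summing over the other eigenfunctions, we have
\[
G(0,\cdot)=\sum_ms_m(0)s_m=\sum_m\pi_m\frac{s_m}{\int s_m},\qquad \pi_m=s_m(0)\int s_m .
\]
By Lemma~\ref{lem:conc}(iii), $\pi_m\ge0$. Since $P1=1$, we have $\sum_m\pi_m=\int G(0,y)\,dy=1$.
\end{proof}

\begin{theorem}\label{thm:moment}
For every order $k\ge2$, every knot sequence, and every $x\in[a,b]$ that is not an interior knot,
\[
\int_a^b|x-y|\,G(x,y)^2\,dy\le\frac k2 .
\]
Equality holds at $x=a$ and $x=b$ for every knot sequence.
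\end{theorem}

\begin{proof}
By Remark~\ref{rem:multiple} we may take simple knots. For interior $x$, translate $x$ to $0$. By \eqref{eq:moment}, a concentration spline with integral one has $F_-+F_+\le k/2$. The bound follows from Lemma~\ref{lem:convex} and convexity.

For the endpoint, let $a=0$ and $s=G(0,\cdot)$. The reproducing property shows that
\[
\sigma(x)=\int_0^x\frac{(x-y)^{k-1}}{(k-1)!}s(y)\,dy-\frac{x^{k-1}}{(k-1)!}
\]
vanishes at the knots and to order $k$ at $b$. So $x\sigma$ is admissible. Since $\sigma^{(k)}=s$ and $\sigma^{(k-1)}(0)=-1$, we get $0=\int s\,(x\sigma)^{(k)}=\int xs^2-k/2$. The endpoint $b$ follows by reflection.
\end{proof}

\subsection{The tail estimate and the max-norm bound}

By Theorem~\ref{thm:moment} and the Cauchy--Schwarz inequality, any $J$ dyadic shells around $x$ contribute $O(\sqrt{kJ})$ to \eqref{eq:lebesgue}. On a strongly graded grid, arbitrarily many shells are involved. The next lemma is what limits their effective number to $O(k)$.

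\begin{lemma}\label{lem:tail}
Let $\sigma\in H^k(0,\infty)$ vanish for large $x$, and put $s=\sigma^{(k)}$ and $U=\sigma^{(k-1)}$. Assume that
\begin{equation}\label{eq:H1}
\int_0^\infty(1+x)s^2\le1,\qquad|\sigma^{(j)}(0)|\le3\quad(0\le j<k),
\end{equation}
and that
\begin{equation}\label{eq:H2}
\int_0^\infty s\,(\psi\sigma)^{(k)}=0\quad\text{for all $\psi\in C^\infty[0,\infty)$ vanishing to order $k$ at $0$.}
\end{equation}
Then every zero $z\ge k^3$ of $U$ satisfies
\begin{equation}\label{eq:tail}
\int_z^\infty xs^2\le32k\int_0^\infty\min\Big\{\frac xz,\frac zx\Big\}\,xs^2+40\Big(\frac{k^3}z\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=kz$ and $\varepsilon=(k^3/z)^{1/2}=k^2t^{-1/2}\le1$. Define
\[
\eta=\frac{x\sigma}{x+t},\qquad y=\Big(\frac{t\sigma}{x+t}\Big)^{(k-1)}=U-\eta^{(k-1)},
\]
and
\[
I_1=\int_0^\infty\frac{x^2s^2}{x+t}\le1,\qquad I_2=k^2\int_0^\infty\frac{y^2}{x+t}.
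\]
Leibniz' rule gives
\begin{equation}\label{eq:ode}
(x+t)y'+ky=ts,\qquad \eta^{(k)}=s-y'=\frac{xs+ky}{x+t}.
\end{equation}

\emph{Step 1: $(x\eta)^{(k)}$ is almost orthogonal to $s$.}
For $\tau\in H^k(0,\infty)$ vanishing for large $x$, let $\mathbf j(\tau)=(\tau(0),\dots,\tau^{(k-1)}(0))$. Define a Hilbert norm by
\[
\|\tau\|_*^2=\|\tau^{(k)}\|_{L^2}^2+|\mathbf j(\tau)|^2 .
\]
Since $(x\tau)^{(j)}(0)=j\tau^{(j-1)}(0)$, we have $|\mathbf j(x\tau)|\le k|\mathbf j(\tau)|$. Hence
\[
\langle x\tau,\tau\rangle_*=\int_0^\infty x(\tau^{(k)})^2-\frac k2\tau^{(k-1)}(0)^2+\mathbf j(x\tau)\cdot\mathbf j(\tau)\ge-\frac{3k}2\|\tau\|_*^2 .
\]
Expanding the square gives $\|(x+3k)\tau\|_*\ge\|x\tau\|_*$. In other words, multiplication by $\theta=x/(x+3k)$ is a contraction in this norm.

By \eqref{eq:H2}, $\int s\,(\theta^kx\eta)^{(k)}=0$. Moreover, $x(1-\theta^k)=3k(\theta+\dots+\theta^k)$ and $\|s\|_{L^2}\le1$. Therefore
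\begin{equation}\label{eq:almost}
\Big|\int_0^\infty s\,(x\eta)^{(k)}\Big|\le3k^2\|\eta\|_* .
\end{equation}

Let $e=|\mathbf j(\eta)|$. From $t\eta=x\sigma-x\eta$ and \eqref{eq:H1} we get $te\le k(3\sqrt k+e)$. Since $t\ge2k$, it follows that $e\le6k^{3/2}/t\le6\varepsilon k^{-5/2}$. For $k\ge2$ this gives
\begin{equation}\label{eq:small}
3k^2e\le13\varepsilon,\qquad\frac k2e(6+e)\le8\varepsilon,\qquad2ke^2\le5\varepsilon .
\end{equation}
By \eqref{eq:ode}, $\|\eta^{(k)}\|_{L^2}\le t^{-1/2}(I_1^{1/2}+I_2^{1/2})$. So the right side of \eqref{eq:almost} is at most
\[
3\varepsilon(1+I_2^{1/2})+13\varepsilon\le I_2+19\varepsilon .
\]

\emph{Step 2: $I_1$ is controlled by $I_2$.}
By \eqref{eq:ode},
\[
(x\eta)^{(k)}=x\eta^{(k)}+k(U-y)=\frac{x^2s-kty}{x+t}+kU .
\]
Multiply by $s$ and integrate, using $s=U'$ and $ts=(x+t)y'+ky$. The result is
\[
\int_0^\infty s\,(x\eta)^{(k)}=I_1-I_2+\frac k2\big(y(0)^2-U(0)^2\big).
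\]
We have $|U(0)|\le3$ and $|y(0)-U(0)|\le e$. Step~1 and \eqref{eq:small} thus yield
\begin{equation}\label{eq:I1}
I_1\le2I_2+27\varepsilon .
\end{equation}

\emph{Step 3: an estimate for $I_2$.}
Since $U(z)=0$, the function $U_1=U\one_{[0,z]}$ belongs to $H^1(0,\infty)$. Put $r=y-tU_1/(x+t)$. Then $|r(0)|\le e$ and
\[
(x+t)r'+kr=t\,s\one_{(z,\infty)}-\frac{(k-1)t}{x+t}U_1 .
\]
Square this equation, divide by $x+t$ and integrate. The mixed term on the left equals $-kr(0)^2$, and the two terms on the right have disjoint supports. Hence
\[
k^2\int_0^\infty\frac{r^2}{x+t}\le t\int_z^\infty s^2+\frac{k^2}t\int_0^zU^2+ke^2 .
\]
The identity $\int_0^zU^2=-2\int_0^zxUs$ gives Hardy's inequality $\int_0^zU^2\le4\int_0^zx^2s^2$. Using $y^2\le2r^2+2U_1^2$ and $t=kz$, we obtain
\begin{equation}\label{eq:I2}
I_2\le2kz\int_z^\infty s^2+\frac{16k}z\int_0^zx^2s^2+5\varepsilon .
\end{equation}

Finally, $x\le x^2/(x+t)+t$. Together with \eqref{eq:I1} and \eqref{eq:I2}, this gives
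\[
\int_z^\infty xs^2\le I_1+kz\int_z^\infty s^2\le5kz\int_z^\infty s^2+\frac{32k}z\int_0^zx^2s^2+37\varepsilon,
\]
which implies \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:L1}
Every concentration spline satisfies
\[
\int_0^b|s|\le115\sqrt{kF_+},\qquad\int_a^0|s|\le115\sqrt{kF_-}.
\]
\end{lemma}

\begin{proof}
By reflection it suffices to prove the first bound. We normalize $F_+=1$. Let $\sigma$ be $-1/\lambda$ times the admissible function belonging to $(\chi-\lambda)s$, extended by zero beyond $b$. On $(0,b)$ we have $\sigma^{(k)}=s$ and $\sigma^{(k-1)}=U$.

If $U$ has no zero in $(p,q)\subset(0,b)$, then Lemma~\ref{lem:conc}(ii), \eqref{eq:lobe} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:gap}
\Big(\int_p^q|s|\Big)^2\le8\int_p^q(x-p)s^2 .
\end{equation}
Applying this between any point and the next zero of $U$ shows that $|U|\le\sqrt8<3$ on $[0,b]$.

\emph{Step 1: the first $k$ knots.}
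Let $H$ be the $k$th positive knot, or $H=b$ if there are fewer than $k$ positive knots. By Lemma~\ref{lem:lobe}, applied to the restriction, $s$ has at most $2k-2$ sign changes in $(0,H)$. So \eqref{eq:lobe} gives
\begin{equation}\label{eq:near}
\int_0^H|s|\le2\sqrt{2k}.
\end{equation}
If $H=b$ we are done. Otherwise $\sigma$ has $k$ zeros in $(0,H]$, so each $\sigma^{(j)}$ with $j<k$ has a zero there. Repeated integration of the bound $|U|\le3$ gives $|\sigma^{(j)}|\le3H^{k-1-j}$ on $[0,H]$.

From now on we replace $\sigma(x)$ by $H^{1-k}\sigma(H+Hx)$, $x\ge0$, and redefine $s$ and $U$ accordingly. This preserves the $L^1$ norm of the remaining part of $s$ and the inequality \eqref{eq:gap}. The new function satisfies \eqref{eq:H1}. It also satisfies \eqref{eq:H2}, because in the original variable $\psi\sigma$, extended by zero to the left of $H$, is admissible.

\emph{Step 2: summation over scales.}
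Let $z_0$ be the smallest zero of $U$ in $[k^3,\infty)$, and let $z_{j+1}$ be the smallest zero in $[2z_j,\infty)$. These exist because $U$ vanishes for large $x$. Put $z_{-1}=0$ and
\[
\alpha_l=\int_{z_l}^{z_{l+1}}xs^2\qquad(l\ge-1).
\]
Only finitely many $\alpha_l$ are nonzero, and their sum is at most $1$. For $j\ge0$ and $x\in(z_l,z_{l+1})$ we have $\min\{x/z_j,z_j/x\}\le2^{1-|l-j|}$. Hence Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:recursion}
\sum_{l\ge j}\alpha_l\le64k\sum_{l\ge-1}2^{-|l-j|}\alpha_l+40\cdot2^{-j/2}\qquad(j\ge0).
\end{equation}

Let $\delta=1/(512k)$, $q=1+\delta$ and $\Sigma=\sum_{l\ge-1}q^{l+1}\alpha_l$. Multiply \eqref{eq:recursion} by $\delta q^j$ and sum over $j\ge0$. The left side becomes $\sum_l(q^{l+1}-1)\alpha_l\ge\Sigma-1$. On the right we use
\[
\sum_jq^j2^{-|l-j|}\le4q^l,\qquad\sum_{j\ge0}q^j2^{-j/2}\le4 .
\]
We obtain $\Sigma-1\le\frac12\Sigma+\frac14$, so $\Sigma\le\frac52$. By the Cauchy--Schwarz inequality,
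\[
\sum_{l\ge0}\sqrt{\alpha_l}\le\sqrt{\Sigma/\delta}\le36\sqrt k .
\]

For $l\ge0$, use the Cauchy--Schwarz inequality on $(z_l,2z_l)$ and \eqref{eq:gap} on $(2z_l,z_{l+1})$. This gives
\[
\int_{z_l}^{z_{l+1}}|s|\le\sqrt{(\ln2+8)\alpha_l}\le3\sqrt{\alpha_l}.
\]
In the same way, \eqref{eq:H1} and \eqref{eq:gap} give
\[
\int_0^{z_0}|s|\le\sqrt{\ln(1+k^3)}+\sqrt8\le(\sqrt3+2)\sqrt k .
\]
Adding these bounds to \eqref{eq:near} yields the constant $108+\sqrt3+2+2\sqrt2<115$.
\end{proof}

\begin{theorem}\label{thm:main}
For every order $k\ge2$ and every knot sequence,
\[
\|P\|_{L^\infty\to L^\infty}\le82k\qquad\text{and}\qquad\|P_0\|_{L^\infty\to L^\infty}\le82k .
\]
\end{theorem}

\begin{proof}
Let the knots be simple. For a concentration spline with integral one, the Cauchy--Schwarz inequality and \eqref{eq:moment} give
\[
\sqrt{F_-}+\sqrt{F_+}\le\Big(\frac{F_-}\lambda+\frac{F_+}{1-\lambda}\Big)^{1/2}=\sqrt{k/2}.
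\]
By Lemma~\ref{lem:L1}, its $L^1$ norm is at most $115k/\sqrt2<82k$. By Lemma~\ref{lem:convex}, the same bound holds for $G(x,\cdot)$ at every $x\in(a,b)$. Now use \eqref{eq:lebesgue}. Remark~\ref{rem:multiple} extends the bound to multiple knots, and Remark~\ref{rem:dirichlet} then extends it to $P_0$.
\end{proof}

Together with Shadrin's lower bound $\Lambda_k\ge2k-1$ \cite{Shadrin}, this proves \eqref{eq:main}.

\begin{remark}
Since $P$ is self-adjoint and has $L^2$ norm one, interpolation gives $\|P\|_{L^q\to L^q}\le(82k)^{|1-2/q|}$ for $1\le q\le\infty$. Also, let the knots be simple and let $If$ be the complete spline interpolant of order $2k$ to $f\in W^{k,\infty}(a,b)$. Then $f-If$ is admissible, so $(If)^{(k)}=Pf^{(k)}$ and $\|(If)^{(k)}\|_{L^\infty}\le82k\|f^{(k)}\|_{L^\infty}$.
\end{remark}

\section{Application to the control problem}\label{sec:appl}

\subsection{The limit of small regularization}

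\begin{corollary}\label{cor:state}
Let $\hat u\in L^\infty(\Omega)$, and fix any tensor-product space $V_h$ as in Section~\ref{sec:disc}. As $\beta\to0$, the discrete optimal state converges to a function $u_h^0$ with
\[
\|\hat u-u_h^0\|_{L^\infty}\le\big(1+(82k)^d\big)\inf_{v\in V_h}\|\hat u-v\|_{L^\infty}.
\]
\end{corollary}

\begin{proof}
The discrete control-to-state map $K_h^{-1}M_h$ is invertible. So $u_h^0$ is the $L^2$ projection of $\hat u$ onto $V_h$. This projector is a tensor product of $d$ projectors $P_0$, and Theorem~\ref{thm:main} bounds its max-norm by $(82k)^d$.
\end{proof}

\subsection{Braess--Sarazin relaxation on arbitrary grids}

To replace $M_h^{-1}$ by a stencil, we need decay in terms of the number of knots. Multiplication by $x$ again supplies the estimate.

\begin{lemma}\label{lem:trace}
Let the knots be simple, let $f\in L^2(a,b)$ vanish on $(c,b)$, and put $s=Pf$. If $(c,c+H]\subset(a,b)$ contains $k$ knots, then
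\[
\int_c^b(x-c)s^2\le\frac{kH}2\int_c^bs^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ consist of all $\sigma\in H^k(c,b)$ that vanish at the knots in $(c,b)$ and to order $k$ at $b$. Give it the inner product $\int_c^b\sigma^{(k)}\tau^{(k)}$. Let $\mathcal H_0$ be the subspace of functions that also vanish to order $k$ at $c$. Its orthogonal complement $\mathcal W$ has dimension $k$.

The spline $s$ is orthogonal to $(\cdot-t_i)_+^{k-1}$ for $t_i>c$. So $s=\sigma^{(k)}$ on $(c,b)$ for some $\sigma\in\mathcal H$, and \eqref{eq:perp} shows that $\sigma\in\mathcal W$.

Multiplication by $x-c$ preserves $\mathcal H$ and $\mathcal H_0$, and its $k$th power maps $\mathcal H$ into $\mathcal H_0$. Its compression to $\mathcal W$ is therefore nilpotent and has trace zero. For an orthonormal basis $\sigma_1,\dots,\sigma_k$ of $\mathcal W$, this means
\[
\sum_m\int_c^b(x-c)\big(\sigma_m^{(k)}\big)^2=\frac k2\sum_m\sigma_m^{(k-1)}(c)^2 .
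\]
For every $\tau\in\mathcal H$, Rolle's theorem gives a zero of $\tau^{(k-1)}$ in $(c,c+H]$. So the functional $\tau\mapsto\tau^{(k-1)}(c)$ has norm at most $\sqrt H$, and the right side is at most $kH/2$. The largest eigenvalue of a nonnegative quadratic form is at most its trace, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:decay}
Let $(c_1,c_2)\subset(a,b)$ contain $m$ knots, counted with multiplicity. Then
\[
\|\one_{[c_2,b]}P\one_{[a,c_1]}\|_{L^2\to L^2}\le\sqrt2\cdot2^{-m/(8k^2)},
\]
and the same bound holds for $P_0$.
\end{theorem}

\begin{proof}
By Remarks~\ref{rem:multiple} and~\ref{rem:dirichlet} it suffices to treat $P$ with simple knots. The interval $(c_1,c_2)$ contains $J\ge m/(4k^2)-1$ consecutive windows of the form $[p,q]=[t_i,t_{i+4k^2}]$. Divide each window into $4k$ blocks $[t_l,t_{l+k}]$. Its shortest block $[c,c+H]$ has $H\le(q-p)/(4k)$. Also, $q-c\ge(q-p)/2$ or $c+H-p\ge(q-p)/2$.

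One of these two alternatives holds for at least $J/2$ windows. Taking the adjoint and reflecting exchanges them, so we may assume that it is the first. Let $f$ be supported in $[a,c_1]$ and put $E(x)=\int_x^b(Pf)^2$. For each such window, Lemma~\ref{lem:trace} gives
\[
\frac{q-p}2E(q)\le\frac{kH}2E(c)\le\frac{q-p}8E(p).
\]
Since $E$ is nonincreasing, $E(c_2)\le4^{-J/2}\|f\|_{L^2}^2$.
\end{proof}

\begin{corollary}\label{cor:BSR}
Let $V_h$ be any tensor-product space as in Section~\ref{sec:disc}, and let $r$ be an integer with
\[
r\ge8k^2\log_2\big(200\,d\,k^2\,100^k\big).
\]
In each coordinate, let $W$ be the inverse of the B-spline mass matrix of $S_0$, with all entries with $|i-j|>r$ set to zero. Let $W_h$ be the Kronecker product of these matrices. Then $W_h$ is symmetric positive definite, and the matrix $\mathcal S$ in \eqref{eq:BSR} has spectral radius at most $1/3$ for every $\beta>0$.
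\end{corollary}

\begin{proof}
The statement is invariant under diagonal scaling of the basis. Let $N_i$ be the B-splines that form a partition of unity, let $h_i$ be the lengths of their supports, and take $\phi_i=(k/h_i)^{1/2}N_i$. Since $\int N_i=h_i/k$, Jensen's inequality shows that the univariate mass matrix satisfies $M\le I$.

By de Boor's construction \cite[Theorem~4.41]{Sch}, the $N_i$ have biorthogonal functions, supported in $\operatorname{supp}N_i$, with $L^2$ norm at most $(2k+1)9^{k-1}h_i^{-1/2}$. So the $\phi_i$ have biorthogonal functions $\ell_i$ with these supports and with $\|\ell_i\|_{L^2}\le10^k$. We have $(M^{-1})_{ij}=\int(P_0\ell_i)\ell_j$. For $|i-j|>3k$, at least $|i-j|-3k$ knots lie strictly between the two supports. Theorem~\ref{thm:decay}, or the bound $\|P_0\|_{L^2\to L^2}\le1$ when $|i-j|\le3k$, gives
\[
|(M^{-1})_{ij}|\le2\cdot100^k\,2^{-|i-j|/(8k^2)}.
\]
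Summing over a row, we find
\[
\|M^{-1}-W\|_2\le47k^2\,100^k\,2^{-r/(8k^2)}\le\frac1{4d}.
\]
As $M\le I$, the eigenvalues of $M^{1/2}WM^{1/2}$ lie within $1/(4d)$ of $1$. Hence $W_h$ is positive definite, and the eigenvalues of $W_hM_h$ lie in $[3/4,e^{1/4}]$. The same is true of $C^{-1}A$.

We finish with the usual argument for constraint preconditioners \cite{KGW}. Let $(x,y)$ be an eigenvector of $\mathcal K^{-1}\mathcal L$ with eigenvalue $\mu\ne1$. The second block row gives $Bx=0$. Since $B$ has full row rank, $x\ne0$. The first block row then gives $x^*Ax=\mu\,x^*Cx$. Thus $\mu\in[3/4,e^{1/4}]$ and $|1-\mu|<1/3$.
\end{proof}

\begin{remark}
For fixed $d$, the radius in Corollary~\ref{cor:BSR} is $O(k^3)$. Decay estimates based on the condition number of a band matrix, as in \cite{Demko}, give a radius exponential in $k$. We do not claim that the powers of $k$ in Theorem~\ref{thm:decay} or Corollary~\ref{cor:BSR} are optimal. The corollary assumes exact Schur complement solves and makes no statement about their cost.
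\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that the $L^2$ projector onto univariate splines of order $k$ has max-norm at most $82k$ for all knots. In view of Shadrin's lower bound, the worst-case growth is exactly linear. The proof also gives a sharp moment inequality for the kernel, and a new proof of de Boor's conjecture that does not pass through the Gram matrix. For the control problem on arbitrary tensor-product grids, we obtained a max-norm estimate in the limit $\beta\to0$, and a stencil of polynomial radius for which exact Braess--Sarazin relaxation has spectral radius at most $1/3$. We have not optimized the constant $82$, and the identity $\Lambda_k=2k-1$ is not proved here. A natural next question is whether every concentration spline with integral one has $L^1$ norm at most $2k-1$. By Lemma~\ref{lem:convex}, this would imply that identity.

\begin{thebibliography}{99}

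\bibitem{dB73} C.~de Boor, \emph{The quasi-interpolant as a tool in elementary polynomial spline theory}, in Approximation Theory, Academic Press, New York, 1973, pp.~269--276.

\bibitem{BS} D.~Braess and R.~Sarazin, \emph{An efficient smoother for the Stokes problem}, Appl. Numer. Math., 23 (1997), pp.~3--19.

\bibitem{Cie} Z.~Ciesielski, \emph{Properties of the orthonormal Franklin system}, Studia Math., 23 (1963), pp.~141--157.

\bibitem{CS} H.~B.~Curry and I.~J.~Schoenberg, \emph{On P\'olya frequency functions IV: The fundamental spline functions and their limits}, J. Analyse Math., 17 (1966), pp.~71--107.

\bibitem{Demko} S.~Demko, \emph{Inverses of band matrices and local convergence of spline projections}, SIAM J. Numer. Anal., 14 (1977), pp.~616--619.

\bibitem{DDW} J.~Douglas, Jr., T.~Dupont, and L.~Wahlbin, \emph{Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems}, Math. Comp., 29 (1975), pp.~475--483.

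\bibitem{Foucart} S.~Foucart, \emph{On the value of the max-norm of the orthogonal projector onto splines with multiple knots}, J. Approx. Theory, 140 (2006), pp.~154--177.

\bibitem{Gol} M.~von Golitschek, \emph{On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A.~Shadrin's result}, J. Approx. Theory, 181 (2014), pp.~30--42.

\bibitem{He} Y.~He, \emph{A novel multigrid method for elliptic distributed control problems}, arXiv:2111.15088, 2021.

\bibitem{HeLiu} Y.~He and J.~Liu, \emph{Smoothing analysis of two robust multigrid methods for elliptic optimal control problems}, arXiv:2203.13066, 2022.

\bibitem{KGW} C.~Keller, N.~I.~M.~Gould, and A.~J.~Wathen, \emph{Constraint preconditioning for indefinite linear systems}, SIAM J. Matrix Anal. Appl., 21 (2000), pp.~1300--1317.

\bibitem{KP} K.~Keryan and M.~Passenbrunner, \emph{Projection operators onto spaces of Chebyshev splines}, arXiv:1807.07161, 2018.

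\bibitem{KSW} O.~A.~Krzysik, B.~S.~Southworth, and G.~A.~Wimmer, \emph{Broken-space additive Schwarz mass inverse approximations and (block) preconditioning}, arXiv:2607.12138, 2026.

\bibitem{Pas} M.~Passenbrunner, \emph{Orthogonal projectors onto spaces of periodic splines}, arXiv:1608.06720, 2016.

\bibitem{PS} M.~Passenbrunner and A.~Shadrin, \emph{On almost everywhere convergence of orthogonal spline projections with arbitrary knots}, J. Approx. Theory, 180 (2014), pp.~77--89.

\bibitem{PRG} \'A.~P\'e de la Riva, C.~Rodrigo, and F.~J.~Gaspar, \emph{An efficient multigrid solver for isogeometric analysis}, arXiv:1806.05848, 2018.

\bibitem{RDW} T.~Rees, H.~S.~Dollar, and A.~J.~Wathen, \emph{Optimal solvers for PDE-constrained optimization}, SIAM J. Sci. Comput., 32 (2010), pp.~271--298.

\bibitem{SMS} E.~Sande, C.~Manni, and H.~Speleers, \emph{Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence}, arXiv:1810.13418, 2018.

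\bibitem{Sch} L.~L.~Schumaker, \emph{Spline Functions: Basic Theory}, 3rd ed., Cambridge University Press, 2007.

\bibitem{Shadrin} A.~Yu.~Shadrin, \emph{The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture}, Acta Math., 187 (2001), pp.~59--137.

\bibitem{SP} D.~Slepian and H.~O.~Pollak, \emph{Prolate spheroidal wave functions, Fourier analysis and uncertainty I}, Bell System Tech. J., 40 (1961), pp.~43--63.

\end{thebibliography}

\end{document}
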